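\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\begin{center}
{\bf\Large A Short Proof of the Space-Filling Bound for Designs with Quantitative-Sequence Factors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}{\bf Abstract:}
Experiments that vary both the amounts of several components and their order of addition call for quantitative-sequence (QS) designs. Xiao, Wang, Mandal and Deng (2022) built such designs from the multiplication table modulo an odd prime. Their main theorem gives the exact minimum distance between runs and an upper bound on a joint space-filling criterion. Its proof imports two theorems on good lattice point sets and then classifies all pairs of runs. We prove the full theorem without either step. The argument is that any two rows differ by distinct nonzero integers and that every row has a mirror image. The only calculations are two sums of squares. We also give direct proofs of the other two theorems of that paper, correct one of its formulas, and sharpen the bound for six or more runs.
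\end{quote}

\section{Introduction}
\label{intro}

The effect of a drug combination can depend on how much of each drug is given and on which drug comes first. Inputs of this kind are known as quantitative-sequence (QS) factors. With $k$ components there are $k!$ orders, so an experimenter can afford only a few of them, and the chosen runs should be far apart in both quantity and order. \cite{XWMD} developed an active learning method for such experiments. When $k+1$ is an odd prime, they obtain a $k$-run initial design from the multiplication table modulo $k+1$.

The main theorem on this design is their Theorem~3, which treats quantities and orders jointly. Table~\ref{tab:seven} shows why it holds for the prime 7. The difference between two rows consists of six distinct nonzero integers. Its squared length is therefore at least that of $(\pm1,\pm2,\pm3)$, which is 28, and Runs 1 and 2 attain this value. In addition, Runs $i$ and $7-i$ are mirror images, whose difference always consists of $\pm1,\pm3,\pm5$. These observations carry over to every odd prime, and they make up the whole proof.

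\begin{table}[ht]
\centering
\caption{The multiplication table modulo 7 and its differences from Run 1.}
\label{tab:seven}
\begin{tabular}{c|cccccc|rrrrrr|c}
\toprule
Run $i$ & \multicolumn{6}{c|}{$\bx_i$} & \multicolumn{6}{c|}{$\bx_i-\bx_1$} & $\|\bx_i-\bx_1\|^2$\\
\midrule
1 & 1&2&3&4&5&6 & 0&0&0&0&0&0 & 0\\
2 & 2&4&6&1&3&5 & 1&2&3&$-3$&$-2$&$-1$ & 28\\
3 & 3&6&2&5&1&4 & 2&4&$-1$&1&$-4$&$-2$ & 42\\
4 & 4&1&5&2&6&3 & 3&$-1$&2&$-2$&1&$-3$ & 28\\
5 & 5&3&1&6&4&2 & 4&1&$-2$&2&$-1$&$-4$ & 42\\
6 & 6&5&4&3&2&1 & 5&3&1&$-1$&$-3$&$-5$ & 70\\
\bottomrule
\end{tabular}
\end{table}

This note makes three contributions. First, it gives a self-contained proof of the main theorem, restated below as Theorem~\ref{thm:main}, in three short paragraphs. Second, it proves Theorems~1 and 2 of \cite{XWMD} directly, under the same numbers, and corrects a formula in the latter. The arguments for these two results are standard, and the proof of the main theorem does not use them. Third, it derives a sharper bound from the mirror symmetry.

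Section~\ref{lr} describes the earlier proof and related work. The results on the model and on the design are stated in Sections~\ref{model} and \ref{design}. Section~\ref{case} works through the six-run design, and Section~\ref{dis} compares the two proofs. All proofs are given in Section~\ref{supp}.

\section{Brief Literature Review}
\label{lr}

Space-filling designs are often assessed by the minimum distance between runs \citep{JMY} or by a sum of inverse powers of the distances \citep{MM}. For good lattice point (GLP) sets, \cite{ZX} showed that the minimum distance equals the minimum Lee weight of a nonzero row, and they evaluated it for several families; see also \citet[Section~2]{ZLLZ}. \cite{WXX} increased the distance by transforming the levels. \cite{WLX} used such transformations to construct further QS-designs, and they extended parts (i) and (ii) of Theorem~\ref{thm:seq} to them.

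To our knowledge, the only earlier proof of the whole of Theorem~\ref{thm:main} is that of \cite{XWMD}. It takes the minimum distance from Theorems~1 and 4 of \cite{ZX}. For the bound on the criterion, it reduces each pair of rows $(i,j)$ to the pair $(1,j/i)$ modulo the prime and matches each ratio with its inverse. It then counts the pairs in every resulting class and evaluates the distances in two of the classes.

The ingredients used here also have precedents. The multiplication table of a finite field is the classical example of a difference matrix \citep{BB}. Bounding a distance through the distinctness of differences is an idea of \cite{XX}, who applied it to the $L_1$-distance of Latin squares obtained from Costas arrays. Our lower bound is the $L_2$ form of that idea, and it is closely related to the Lee weight bound of \cite{ZX}. The mirror symmetry appears in \cite{YLL} as a perfect negative correlation between columns, and \cite{XWMD} computed the mirror distance. Pair-balanced Latin squares go back to \cite{W}. Our point is that distinct differences and mirror symmetry already give the full theorem.

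\section{Mapping based Additive GP Model}
\label{model}

A run with $k$ components is written as $\bw_i=(\bx_i,\bo_i)$, where $x_{i,h}$ is the amount of component $h$ and $o_{i,h}$ is its position in the sequence. The Gaussian process (GP) model of \cite{XWMD} maps each position $o_{i,h}$ to a latent vector $\tilde\bo_{i,h}\in\mathbb{R}^t$. Its covariance function is
\begin{equation}\label{eq:cov}
\phi(\bw_i,\bw_j)=\sum_{h=1}^k\sigma_h^2\exp\big\{-\theta_h(x_{i,h}-x_{j,h})^2-\|\tilde\bo_{i,h}-\tilde\bo_{j,h}\|^2\big\}+\tau^2\mathbf{1}(\bw_i=\bw_j),
\end{equation}
where $\sigma_h^2,\theta_h,\tau^2\ge0$ and $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{thm:psd}
For any inputs $\bw_1,\ldots,\bw_n$, not necessarily distinct, the matrix $(\phi(\bw_i,\bw_j))_{n\times n}$ is positive semi-definite.
\end{theorem}

The original proof uses the spectral density of the Gaussian kernel. We use instead its textbook representation as an inner product of two Gaussian bumps \citep[Section~4.2]{RW}, which needs no Fourier analysis.

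\section{Initial Designs for QS Factors}
\label{design}

\subsection{Design Criteria}

An $n$-run QS-design is a pair $\bm D'=(\bm X,\bm O')$ of $n\times k$ matrices. Row $i$ of $\bm X$ contains the amounts used in run $i$. Row $i$ of $\bm O'$ is a permutation of $1,\ldots,k$ that lists the components in their order of addition. Let $d_{i,j}$ be the $L_2$-distance between rows $i$ and $j$ of $\bm X$. Let $h_{i,j}$ be the Hamming distance between the same rows of $\bm O'$, i.e., the number of positions in which they differ. For $u\ne v$, let $t_{u,v}$ count the times that $u$ is immediately followed by $v$ in the rows of $\bm O'$. The design $\bm O'$ is pair-balanced if all $t_{u,v}$ are equal.

\cite{XWMD} seek small values of the two criteria
\begin{align*}
\nu_p(\bm O')&=\Big(\rho_1\sum_{u\ne v}\frac{1}{(t_{u,v}+1)^p}+\rho_2\sum_{i>j}\frac{1}{(h_{i,j}+1)^p}\Big)^{1/p},\\
C_p(\bm D')&=\Big(\sum_{i>j}\frac{1}{(\rho_1'd_{i,j}+\rho_2'h_{i,j}+1)^p}\Big)^{1/p}.
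\end{align*}
Throughout, $p$ is any positive real number and $\rho_1,\rho_2,\rho_1',\rho_2'$ are any nonnegative weights.

\subsection{Algebraic Construction}

Let $q$ be an odd prime and let $n=k=q-1$. The GLP design $\bm D_{glp}$ is the $n\times n$ Latin square whose $(i,l)$ entry is the remainder of $il$ on division by $q$. Define
$$
a_n=\sqrt{\frac{n(n+1)(n+2)}{12}},\qquad b_n=\sqrt{\frac{n(n^2-1)}{3}},\qquad g(d)=\frac{1}{(\rho_1'd+n\rho_2'+1)^p}.
$$

\begin{theorem}\label{thm:seq}
Let $n=k=q-1$ for an odd prime $q$, and let $\bm O'=\bm D_{glp}$. Then:\\
(i) $h_{i,j}=n$ for all $i\ne j$, so $\bm O'$ is a maximin Hamming distance design;\\
(ii) $t_{u,v}=1$ for all $u\ne v$, so $\bm O'$ is pair-balanced;\\
(iii) $\bm O'$ minimizes $\nu_p$ among all $n\times n$ sequence designs, and
\begin{equation}\label{eq:nu}
\nu_p(\bm O')=\left\{n(n-1)\left(\frac{\rho_1}{2^p}+\frac{\rho_2}{2(n+1)^p}\right)\right\}^{1/p}.
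\end{equation}
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Let $n=k=q-1$ for an odd prime $q$. Let $\bm D'=(\bm X,\bm O')$, where $\bm O'=\bm D_{glp}$ and $\bm X$ is obtained from $\bm D_{glp}$ by any permutation of the columns. Then:\\
(i) $\min_{i\ne j}d_{i,j}=a_n$;\\
(ii) the joint criterion satisfies
$$
C_p(\bm D')\le n^{1/p}\left(\frac{n/2-1}{(\rho_1'a_n+n\rho_2'+1)^p}+\frac{1}{2(\rho_1'b_n+n\rho_2'+1)^p}\right)^{1/p}.
$$
\end{theorem}

\begin{corollary}\label{cor:sharp}
The design in Theorem~\ref{thm:main} also satisfies
$$
C_p(\bm D')\le n^{1/p}\left\{\Big(\frac n2-1\Big)\frac{g(a_n)+g(e_n)}{2}+\frac{g(b_n)}{2}\right\}^{1/p},
$$
where $e_n=\sqrt{b_n^2-a_n^2}=\sqrt{n(n+1)(n-2)/4}$.
\end{corollary}

Theorem~\ref{thm:main} has the same constants as Theorem~3 of \cite{XWMD} and covers the same designs. Corollary~\ref{cor:sharp} is not in that paper. It replaces half of the terms $g(a_n)$ in the bound by $g(e_n)$. Since $e_n>a_n$ exactly when $n>4$, the improvement is strict for $n\ge6$ and $\rho_1'>0$.

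\begin{remark}
In equation (19) of the arXiv version of \cite{XWMD}, the weights $\rho_1$ and $\rho_2$ are interchanged. Formula \eqref{eq:nu} is the one that agrees with the definition of $\nu_p$. The optimality statement is unaffected.
\end{remark}

\section{Case Study}
\label{case}

For the design in Table~\ref{tab:seven}, we have $a_6^2=28$, $e_6^2=42$ and $b_6^2=70$. The six pairs of runs within $\{1,2,4\}$ or within $\{3,5,6\}$ have squared distance 28. The three mirror pairs have squared distance 70, and the remaining six pairs have squared distance 42. Hence
$$
C_p(\bm D')^p=6g(\sqrt{28})+6g(\sqrt{42})+3g(\sqrt{70}).
$$
Theorem~\ref{thm:main} bounds this quantity by $12g(\sqrt{28})+3g(\sqrt{70})$, while Corollary~\ref{cor:sharp} gives its exact value.

\section{Discussion}
\label{dis}

The proof of Theorem~\ref{thm:main} is shorter than the earlier one in two places. In part (i), the two theorems on Lee weights are replaced by the fact that $\pm1,\ldots,\pm n/2$ are the $n$ nonzero integers nearest to zero. In part (ii), the reduction by ratios, the matching of inverses and the table of frequencies are all removed. The bound treats every pair other than the mirror pairs alike, so those pairs need not be classified. The two sums of squares remain, since they are the constants in the statement.

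Neither Theorem~\ref{thm:main} nor Corollary~\ref{cor:sharp} says that $\bm D'$ minimizes $C_p$, and we make no such claim. For QS-designs of the same size with larger minimum distances, see \cite{WLX}.

\section{Supplementary Materials}
\label{supp}
\subsection{Proofs}

\noindent{\bf Proof of Theorem~\ref{thm:psd}.}
Put $\bz_{i,h}=(\sqrt{\theta_h}\,x_{i,h},\tilde\bo_{i,h})\in\mathbb{R}^{t+1}$ and $\kappa=\int e^{-4\|\bs\|^2}d\bs\in(0,\infty)$, with all integrals taken over $\mathbb{R}^{t+1}$. The identity
$$2\|\bs-\bz\|^2+2\|\bs-\bz'\|^2=4\|\bs-(\bz+\bz')/2\|^2+\|\bz-\bz'\|^2$$
gives $\int e^{-2\|\bs-\bz\|^2}e^{-2\|\bs-\bz'\|^2}d\bs=\kappa e^{-\|\bz-\bz'\|^2}$. By \eqref{eq:cov}, for real $c_1,\ldots,c_n$,
$$
\sum_{i,j}c_ic_j\phi(\bw_i,\bw_j)=\sum_{h=1}^k\frac{\sigma_h^2}{\kappa}\int\Big(\sum_ic_ie^{-2\|\bs-\bz_{i,h}\|^2}\Big)^2d\bs+\tau^2\sum_{\bw}\Big(\sum_{i:\,\bw_i=\bw}c_i\Big)^2\ge0,
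$$
where $\bw$ runs over the distinct inputs. \eop

\vskip 8pt
\noindent{\bf The rows of $\bm D_{glp}$.}
From now on, $\bx_i$ denotes row $i$ of $\bm D_{glp}$. Since $q$ is prime, the numbers $c,2c,\ldots,nc$ are nonzero and distinct modulo $q$ whenever $q\nmid c$. Taking $c=i$ shows that $\bx_i$ is a permutation of $1,\ldots,n$. Taking $c=i-j$ shows that
\begin{equation}\label{eq:key}
\text{for $i\ne j$, the entries of $\bx_i-\bx_j$ are $n$ distinct nonzero integers.}
\end{equation}

\vskip 8pt
\noindent{\bf Proof of Theorem~\ref{thm:seq}.}
(i) By \eqref{eq:key}, any two rows differ in all $n$ positions.

(ii) If $u$ is immediately followed by $v$ in row $i$, then $i\equiv v-u\pmod q$. Thus $(u,v)$ can occur in only one row, and at most once in that row. The $n(n-1)$ numbers $t_{u,v}$ are therefore at most 1. Their sum is the number of adjacent pairs, which is also $n(n-1)$, so they all equal 1.

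(iii) In every $n\times n$ sequence design, the $t_{u,v}$ have mean 1 by the same count, and $h_{i,j}\le n$. The function $s\mapsto(s+1)^{-p}$ is convex and decreasing on $[0,\infty)$, so
$$
\sum_{u\ne v}\frac{1}{(t_{u,v}+1)^p}\ge\frac{n(n-1)}{2^p},\qquad
\sum_{i>j}\frac{1}{(h_{i,j}+1)^p}\ge\frac{n(n-1)}{2(n+1)^p}.
$$
By (i) and (ii), both are equalities for $\bm D_{glp}$. \eop

\vskip 8pt
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
(i) Permuting columns preserves distances, so $d_{i,j}=\|\bx_i-\bx_j\|$. Write $m=n/2$. The $n$ nonzero integers nearest to zero are $\pm1,\ldots,\pm m$, so \eqref{eq:key} gives
$$
d_{i,j}^2\ge2(1^2+2^2+\cdots+m^2)=\frac{n(n+1)(n+2)}{12}=a_n^2\qquad(i\ne j).
$$
Rows 1 and 2 attain this value, because $\bx_2=(2,4,\ldots,n,1,3,\ldots,n-1)$ and hence $\bx_2-\bx_1=(1,\ldots,m,-m,\ldots,-1)$.

(ii) Where row $i$ has the entry $u$, its mirror image, row $q-i$, has the entry $q-u$. The differences $2u-q$, for $u=1,\ldots,n$, are $\pm1,\pm3,\ldots,\pm(n-1)$, so
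$$
d_{i,q-i}^2=2\{1^2+3^2+\cdots+(n-1)^2\}=\frac{n(n^2-1)}{3}=b_n^2.
$$
Thus each row is at distance $b_n$ from one other row, and at distance at least $a_n$ from the remaining $n-2$. All $h_{i,j}$ equal $n$ by \eqref{eq:key}, and $g$ is nonincreasing. Therefore
$$
C_p(\bm D')^p=\frac12\sum_{i=1}^n\sum_{j\ne i}g(d_{i,j})\le\frac n2\big\{(n-2)g(a_n)+g(b_n)\big\}.
$$
Taking $p$th roots gives the stated bound. \eop

\vskip 8pt
\noindent{\bf Proof of Corollary~\ref{cor:sharp}.}
Let $\by_i=\bx_i-(q/2,\ldots,q/2)$. By the preceding proof, $\by_{q-i}=-\by_i$ and $\|\by_i\|=b_n/2$. Fix $i$. The rows other than $i$ and $q-i$ form $n/2-1$ mirror pairs $\{j,q-j\}$. For each of them, the parallelogram law gives
$$
d_{i,j}^2+d_{i,q-j}^2=\|\by_i-\by_j\|^2+\|\by_i+\by_j\|^2=b_n^2=a_n^2+e_n^2.
$$
Both squared distances are at least $a_n^2$, so they lie in $[a_n^2,e_n^2]$ and are symmetric about its midpoint. The function $s\mapsto g(\sqrt s)$ is convex, because $g$ is convex and nonincreasing and the square root is concave. Hence $g(d_{i,j})+g(d_{i,q-j})\le g(a_n)+g(e_n)$, and
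$$
\sum_{j\ne i}g(d_{i,j})\le\Big(\frac n2-1\Big)\{g(a_n)+g(e_n)\}+g(b_n).
$$
Summing over $i$, dividing by 2 and taking $p$th roots completes the proof. \eop

\begin{thebibliography}{99}

\bibitem[Bose and Bush(1952)]{BB}
Bose, R. C. and Bush, K. A. (1952), ``Orthogonal arrays of strength two and three,'' \emph{Annals of Mathematical Statistics}, 23, 508--524.

\bibitem[Johnson et al.(1990)]{JMY}
Johnson, M. E., Moore, L. M., and Ylvisaker, D. (1990), ``Minimax and maximin distance designs,'' \emph{Journal of Statistical Planning and Inference}, 26, 131--148.

\bibitem[Morris and Mitchell(1995)]{MM}
Morris, M. D. and Mitchell, T. J. (1995), ``Exploratory designs for computational experiments,'' \emph{Journal of Statistical Planning and Inference}, 43, 381--402.

\bibitem[Rasmussen and Williams(2006)]{RW}
Rasmussen, C. E. and Williams, C. K. I. (2006), \emph{Gaussian Processes for Machine Learning}, MIT Press.

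\bibitem[Wang et al.(2018)]{WXX}
Wang, L., Xiao, Q., and Xu, H. (2018), ``Optimal maximin $L_1$-distance Latin hypercube designs based on good lattice point designs,'' \emph{Annals of Statistics}, 46, 3741--3766.

\bibitem[Wang et al.(2025)]{WLX}
Wang, Y., Liu, S., and Xiao, Q. (2025), ``Optimal design of experiments with quantitative-sequence factors,'' arXiv:2502.03241.

\bibitem[Williams(1949)]{W}
Williams, E. J. (1949), ``Experimental designs balanced for the estimation of residual effects of treatments,'' \emph{Australian Journal of Scientific Research, Series A}, 2, 149--168.

\bibitem[Xiao et al.(2022)]{XWMD}
Xiao, Q., Wang, Y., Mandal, A., and Deng, X. (2022), ``Modeling and active learning for experiments with quantitative-sequence factors,'' arXiv:2209.02644.

\bibitem[Xiao and Xu(2017)]{XX}
Xiao, Q. and Xu, H. (2017), ``Construction of maximin distance Latin squares and related Latin hypercube designs,'' \emph{Biometrika}, 104, 455--464.

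\bibitem[Yuan et al.(2017)]{YLL}
Yuan, R., Lin, D. K. J., and Liu, M.-Q. (2017), ``Nearly column-orthogonal designs based on leave-one-out good lattice point sets,'' \emph{Journal of Statistical Planning and Inference}, 185, 29--40.

\bibitem[Zhang et al.(2023)]{ZLLZ}
Zhang, X.-R., Liu, M.-Q., Lin, D. K. J., and Zhou, Y.-D. (2023), ``Sequential good lattice point sets for computer experiments,'' arXiv:2305.06578.

\bibitem[Zhou and Xu(2015)]{ZX}
Zhou, Y. and Xu, H. (2015), ``Space-filling properties of good lattice point sets,'' \emph{Biometrika}, 102, 959--966.

\end{thebibliography}
\end{document}
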